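\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Nadj}{\hat{N}_{adj}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\textbf{A short proof of convergence for a capture-recapture estimator under heterogeneous catchability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the weighted capture-recapture estimator studied by Berchenko, White, Wejnert and Frost. They proved its convergence by applying McDiarmid's inequality to the numerator and to the denominator, and then dividing the two bounds. We observe that the estimator exceeds a given value exactly when a single weighted sum is negative, and we bound that sum directly. The proof, given in full in the appendix, uses only Markov's inequality and one second derivative. It recovers their error bound, convergence in expectation and robustness to the first sample. The bound it gives is also sharper: the relative error is governed by the size of the first sample, however large the population.
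\end{abstract}

\section{Introduction}

The Lincoln-Petersen estimator of a population size $N$ is biased when the individuals who are easy to catch in one sample are also easy to catch in the other. If the recapture probabilities are known up to a common factor, the natural remedy is to weight each recaptured individual by the inverse of that probability. The motivating example is respondent driven sampling (RDS), where the probability is modelled as proportional to the individual's number of contacts.

Berchenko, White, Wejnert and Frost \cite{BWWF} analyzed the resulting estimator $\Nadj$, which earlier RDS studies had used heuristically. Their main theorem says that $\Nadj/N\to1$ in probability, with an explicit error bound, and also in expectation. Their proof quotes McDiarmid's martingale inequality \cite{McD}, derives one concentration lemma for the numerator and another for the denominator, and carries both errors through the quotient. We know of no other proof. Related work treats the unweighted capture-recapture and multiplier estimators \cite{CEC}, and tail bounds for weighted sample totals \cite{BC}.

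Here we give a proof in which neither the numerator nor the denominator is estimated. Clearing the denominator first leaves one sum of independent terms, whose exponential moment can be bounded in two lines. The ingredients are classical. Replacing a ratio by a linear statistic is Fieller's device \cite{Fieller}, and the exponential moment calculation is Hoeffding's \cite{Hoeffding}. The closest use of finite-sample bounds for ratios that we know of is that of Alexopoulos \cite{Alex}, for independent, identically distributed bounded pairs. Our contribution is the application to $\Nadj$ and the sharper bound that comes with it.

Section 2.1 fixes the model and section 2.2 states the results. Section 3 compares the two proofs. The whole proof is in section 4.1, and section 4.2 adds the case of dependent recaptures.

\section{Theory}

\subsection{Setting and notations}

The population is $\{1,\dots,N\}$, with $N\ge2$. The first sample is a set $A$ of size $S_1=\alpha_1N\ge1$, with an arbitrary distribution. The second sample is independent of $A$. Let $I_k$ indicate that individual $k$ belongs to it. As in \cite{BWWF},
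\[
\PP(I_k=1)=\pi_k=\alpha_2\tilde\pi_k,\qquad \tilde\pi_k\ge1,\quad \alpha_2>0,
\]
where $\tilde\pi_k$ is an observable covariate. The estimator is
\begin{equation}\label{est}
\Nadj=S_1\frac{T}{D},\qquad\text{where}\qquad
T=\sum_{k=1}^N\frac{I_k}{\tilde\pi_k},\qquad D=\sum_{k\in A}\frac{I_k}{\tilde\pi_k}.
\end{equation}
It is defined when $D>0$, that is, when someone is caught twice. Every event below that mentions $\Nadj$ is understood to include $D>0$. We write
\[
\mu=\alpha_1\alpha_2N=\alpha_2S_1,\qquad \delta=\frac{\sqrt{N\log N}}{\mu}.
\]
Limits are taken as $N\to\infty$ with $\alpha_1,\alpha_2$ fixed, or more generally with $\delta\to0$.

Two points about the model need to be made explicit. First, \cite{BWWF} normalizes $\min_k\tilde\pi_k=1$ and also calls $\alpha_2N$ the size of the second sample. Taken together, these would force equal weights. We keep the normalization and put no condition on $\sum_k\pi_k$, which covers both equal and unequal weights.

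Second, \cite{BWWF} does not specify the joint law of the $I_k$, and some condition is necessary. For instance, if $\alpha_1=1/2$ and the second sample is either a fixed $A$ or its complement, with equal probability, then $\Nadj$ is $N/2$ or undefined. We take the $I_k$ to be independent. This is the case in which the bounded-difference constant used in \cite{BWWF} follows from the range of the summands. Remark 2 shows that no generality is lost.

\subsection{Convergence and robustness of $\Nadj$}

Parts (a) and (b) below, with convergence in probability, make up Theorem 1 of \cite{BWWF}. Inequality \eqref{main} is the sharper statement from which we deduce them.

\medskip
\noindent\emph{Theorem 1. For every $0<\varepsilon<1$,}
\begin{equation}\label{main}
\PP\Big(\frac1{1+\varepsilon}<\frac{\Nadj}{N}<\frac1{1-\varepsilon}\Big)\ \ge\ 1-2\exp\big(-2\alpha_2^2S_1\varepsilon^2\big).
\end{equation}
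\emph{Moreover, $\Nadj/N\overset{P}{\longrightarrow}1$, and:}

\smallskip
\noindent\emph{(a) for every $N$ such that $\delta<1$ (that is, such that the upper endpoint is positive and finite),}
\[
\PP\Big(\frac{\alpha_1\alpha_2N-\alpha_1\sqrt{N\log N}}{\alpha_1\alpha_2N+\sqrt{N\log N}}
\le\frac{\Nadj}{N}\le
\frac{\alpha_1\alpha_2N+\alpha_1\sqrt{N\log N}}{\alpha_1\alpha_2N-\sqrt{N\log N}}\Big)\ \ge\ 1-\frac4{N^2};
\]
\emph{(b) given that someone is caught twice, the convergence holds in expectation: $\EE[\Nadj/N\mid D>0]\to1$.}

\medskip
\noindent The proof is in section 4.1.

\medskip
\noindent Remark 1. Convergence in probability needs even less. The sum $W_\varepsilon$ of section 4.1 has mean $-\varepsilon\mu$ and variance at most $\mu$. Chebyshev's inequality therefore gives \eqref{main} with right-hand side $1-2/(\mu\varepsilon^2)$, and for this the $I_k$ need only be uncorrelated.

\medskip
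\noindent Remark 2. Convergence in probability, (a) and (b) remain true if independence of the $I_k$ is replaced by either of the following conditions (section 4.2).
\begin{itemize}
\item[(i)] For every set $J$ of individuals, $\EE\prod_{k\in J}I_k\le\prod_{k\in J}\pi_k$ and $\EE\prod_{k\in J}(1-I_k)\le\prod_{k\in J}(1-\pi_k)$. This holds for negatively associated designs, which include fixed-size designs such as rejective, Sampford and Pareto sampling \cite{BC,BJ}.
\item[(ii)] The bounded-difference condition used in \cite{BWWF} is assumed outright. That is, for each of the sums $F=T$ and $F=D=\sum_{k=1}^N\mathbf 1_A(k)I_k/\tilde\pi_k$, and for each $k$, the conditional expectation of $F$ given its first $k$ summands changes by at most $1$ when the $k$th summand is changed.
\end{itemize}

Since the proof of \eqref{main} treats $A$ as fixed, it also gives the second theorem of \cite{BWWF}.

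\medskip
\noindent\emph{Theorem 2. The bounds of Theorem 1 hold for every fixed set $A$ of size $S_1$. In particular, they do not depend on the capture probabilities of the first stage.}

\section{Discussion}

The simplification comes from the order of the steps. In \cite{BWWF} the two sums are estimated first and divided afterwards. Here the denominator is cleared first, so one sum replaces two, and no errors have to be carried through a quotient. The proof of Theorem 1 uses no martingale and quotes no concentration inequality. We do keep from \cite{BWWF} the truncation argument for (b). The bound $\Nadj\le N^2$ used there can fail for unequal weights, and we replace it by $\Nadj\le N^2/\alpha_2$.

Working with one sum also keeps the cancellation between $T$ and $D$. The interval in (a) shrinks only when $\alpha_2S_1$ is much larger than $\sqrt{N\log N}$. By contrast, \eqref{main} gives consistency as soon as $\alpha_2^2S_1\to\infty$. For fixed $\alpha_2$, the first sample may therefore be an arbitrarily small fraction of the population. If its size is random, conditioning on $A$ shows that $|A|\to\infty$ in probability is enough.

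As in \cite{BWWF}, these results concern a sampling model. We do not show that a real RDS recruitment process satisfies it.

\section{Appendix}

\subsection{Proof of Theorems 1 and 2}

Condition on $A$. For $-1<\varepsilon<1$, put
\[
W_\varepsilon=D-(1+\varepsilon)\alpha_1T=\sum_{k=1}^Nc_kI_k,\qquad
c_k=\frac{\mathbf 1_A(k)-(1+\varepsilon)\alpha_1}{\tilde\pi_k}.
\]
Since $\pi_k/\tilde\pi_k=\alpha_2$, $\tilde\pi_k\ge1$ and $|A|=\alpha_1N=S_1$,
\[
\sum_kc_k\pi_k=-\varepsilon\alpha_2S_1,\qquad
\sum_kc_k^2\le S_1-2(1+\varepsilon)\alpha_1S_1+(1+\varepsilon)^2\alpha_1S_1\le S_1 .
\]
For any real $c$, the function $\lambda\mapsto\log\EE e^{\lambda cI_k}=\log(x+y)$, where $x=1-\pi_k$ and $y=\pi_ke^{\lambda c}$, has value $0$ and slope $c\pi_k$ at $\lambda=0$. Its second derivative is $c^2xy/(x+y)^2\le c^2/4$. Hence
\begin{equation}\label{mgf}
\EE e^{\lambda cI_k}\le\exp\big(\lambda c\pi_k+\lambda^2c^2/8\big)\qquad\text{for all real }\lambda.
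\end{equation}
Take $\lambda=4\alpha_2\varepsilon$, which has the sign of $\varepsilon$. By Markov's inequality and independence,
\[
\PP(\varepsilon W_\varepsilon\ge0)\le\EE e^{\lambda W_\varepsilon}
\le\exp\big(-\lambda\varepsilon\alpha_2S_1+\lambda^2S_1/8\big)=\exp\big(-2\alpha_2^2S_1\varepsilon^2\big).
\]
So for $0<\varepsilon<1$, except with probability at most $2\exp(-2\alpha_2^2S_1\varepsilon^2)$, we have $W_\varepsilon<0<W_{-\varepsilon}$, that is,
\[
(1-\varepsilon)\alpha_1T<D<(1+\varepsilon)\alpha_1T .
\]
This forces $D>0$, and as $\Nadj/N=\alpha_1T/D$, it proves \eqref{main}.

\medskip
\noindent\emph{Part (a).} Take $\varepsilon=\delta$. The failure probability in \eqref{main} is then $2N^{-2/\alpha_1}\le2/N^2$, and the interval in \eqref{main} lies inside the interval in (a), which is
\begin{equation}\label{int}
\Big[\frac{1-\alpha_1\delta}{1+\delta},\ \frac{1+\alpha_1\delta}{1-\delta}\Big].
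\end{equation}
Convergence in probability follows because $\delta\to0$.

\medskip
\noindent\emph{Part (b).} We always have $T\le N$. If $D>0$ then $D\ge\alpha_2$, because $1/\tilde\pi_k=\alpha_2/\pi_k\ge\alpha_2$. Thus $0<\Nadj/N\le N/\alpha_2$ on $\{D>0\}$. The event in (a) is contained in $\{D>0\}$, so conditioning on $D>0$ can only raise its probability. Therefore
\[
\EE\Big[\,\Big|\frac{\Nadj}{N}-1\Big|\ \Big|\ D>0\Big]\le\frac{2\delta}{1-\delta}+\frac{N}{\alpha_2}\cdot\frac4{N^2}\longrightarrow0,
\]
since $\delta\to0$ and $\alpha_2N\ge\mu\to\infty$. Nothing was assumed about $A$ except its size, so Theorem 2 is proved as well. \hfill$\square$

\subsection{Dependent recaptures}

This section proves Remark 2 and is not needed for Theorems 1 and 2. Under either condition, $\EE D=\alpha_1\EE T=\mu$, and we claim that
\begin{equation}\label{dep}
\EE e^{\lambda(F-\EE F)}\le e^{N\lambda^2/8}\qquad\text{for }F\in\{D,T\}\text{ and all real }\lambda.
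\end{equation}

Under (i) we use the expansion of Panconesi and Srinivasan \cite{PS}. Given $A$, we have $F=\sum_kb_kI_k$ with $0\le b_k\le1$, and the mean of $F$ does not depend on $A$. Write $e^{\lambda b_kI_k}$ as $1+(e^{\lambda b_k}-1)I_k$ if $\lambda\ge0$, and as $e^{\lambda b_k}+(1-e^{\lambda b_k})(1-I_k)$ if $\lambda<0$. The product over $k$ expands with nonnegative coefficients, so (i) gives $\EE e^{\lambda F}\le\prod_k\EE e^{\lambda b_kI_k}$. Now \eqref{mgf} gives \eqref{dep}.

Under (ii) we use the usual martingale argument \cite{McD}. Reveal the summands of $F$ in order. Each takes at most two values. So, given the earlier ones, the $k$th changes the conditional expectation of $F$ by $c(I-p)$, where $I$ is Bernoulli with mean $p$ and $|c|\le1$. Applying \eqref{mgf} conditionally for $k=N,\dots,1$ gives \eqref{dep}.

Now let $\delta<1$ and $s=\pm\delta$, and clear the denominator as before:
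\[
V_s=\frac{1-\alpha_1s}{1+\alpha_1}\,D-\frac{\alpha_1(1+s)}{1+\alpha_1}\,T .
\]
This is a convex combination of $D$ and $-T$, with mean $-s\mu$. By convexity of the exponential, it also satisfies \eqref{dep}. With $\lambda=4s\mu/N$,
\[
\PP(sV_s\ge0)\le\EE e^{\lambda V_s}\le\exp\big(-\lambda s\mu+N\lambda^2/8\big)=\exp\big(-2\delta^2\mu^2/N\big)=N^{-2}.
\]
Finally, $V_\delta<0<V_{-\delta}$ implies that $D>0$ and that $\alpha_1T/D$ lies in \eqref{int}. This proves (a). Convergence in probability and (b) follow from (a) exactly as in section 4.1. \hfill$\square$

\end{document}
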